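\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}

\title{\textbf{Function-Preserving Projections onto Weighted Polynomials in $L^p$, $1<p<\infty$: A Smooth Counterexample for $p\ne2$ and a Bound for All Weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $1<p<\infty$ and $\alpha=|1/2-1/p|$. We study linear projections of $L^p$ onto the functions $gQ$, where $g$ is a prescribed envelope and $Q$ is a polynomial of degree less than $n$. For constant $g$ on an interval, such projections can be chosen bounded uniformly in $n$. We show that this analogue of the M.~Riesz theorem fails for general envelopes. There is a single $C^\infty$ envelope on $[0,1]$, vanishing only at $0$, for which every sequence of such projections is unbounded, for every $p\ne2$. The loss is nevertheless small. In the worst case over all envelopes, the least norm of a projection lies between multiples of $(\log n)^{\alpha/2}$ and $(\log n)^{\alpha}$, with constants depending only on $p$. The upper bound comes from a sharp result: the largest norm on $L^2(\mu;\ell_p)$ of the $n$-th orthogonal polynomial projection, over measures $\mu$ on the line, has order $(\log n)^\alpha$. We apply the results to logistic networks with a common slope and to the denoising of modulated signals.
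\end{abstract}

\begin{keyword}
Function preservation\sep Neural network operators\sep Weighted polynomials\sep Projection constants\sep Mean convergence.
\MSC[2020] 41A35\sep 41A10\sep 41A30\sep 42C05\sep 46B15.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Neural network operators compute the coefficients of a network linearly from the target function. They go back to Cardaliaguet and Euvrard~\cite{CE}. Costarelli and Spigler developed their uniform theory for sigmoidal activations~\cite{CS1}, and their $L^p$ theory through Kantorovich averages~\cite{CS2}.

Recently, Saini~\cite{Saini} introduced operators of the form
\[
T_m^{(g)}f=g\,F_m^{(a)}(f/g),
\]
where $F_m^{(a)}$ is a neural network operator with a deformed argument. They preserve a prescribed strictly positive function $g$, and their norm is estimated by $\max g/\min g$. In the application to modulated signals given there, $g$ is an envelope, and it is modified so that it has no zeros. Higher-order and Kantorovich-type versions are left for further study.

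Such a version should act on $L^p$ and preserve $gQ$ for all $Q$ in $\Pi_n$, the space of polynomials of degree \emph{less than} $n$. We consider operators that also take their values in $g\Pi_n$, that is, projections. This is forced if a linear method with values in $g\Pi_n$ is to be within a constant factor of best approximation. The question is whether its norm can be bounded independently of $g$ and $n$. It concerns networks directly, since $n$ logistic neurons with a common slope span a weighted polynomial space in an exponential variable.

Classical results suggest a positive answer for $1<p<\infty$. Fourier partial sums are uniformly bounded by the theorem of M.~Riesz~\cite{Riesz}. Legendre partial sums are uniformly bounded for $4/3<p<4$~\cite{Pollard}, and for every $p$ one can use Jacobi sums with both parameters equal to $2/p-1$~\cite{Muck}. Hence uniformly bounded projections exist for each fixed continuous $g>0$ on a compact interval. The divergence theorems for general weights that we know of, such as \cite{MNT,Nevai}, concern particular operators. For an arbitrary $n$-dimensional subspace of $L^p$, Lewis~\cite{Lewis} obtained a projection of norm at most $n^\alpha$, where
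\[
\alpha=\alpha(p)=\Big|\frac12-\frac1p\Big|.
\]

Let $\lambda_p(V)$ be the infimum of the norms of projections of $L^p$ onto $V$, and let $p^*=\max\{p,p/(p-1)\}$. We prove that, for $n\ge2$ and $1<p<\infty$,
\begin{equation}\label{main}
\tfrac14\lfloor\log_2n\rfloor^{\alpha/2}\le\sup_{g\in L^p[0,1]}\lambda_p(g\Pi_n)\le Cp^*(\log 2n)^{\alpha}.
\end{equation}
Thus the answer is negative for every $p\ne2$, while in Lewis's bound $n$ can be replaced by $\log n$, up to the factor $Cp^*$. The two exponents in \eqref{main} differ by a factor of two, and we do not close this gap. The upper bound rests on a vector-valued estimate for orthogonal polynomial expansions, for which the exponent $\alpha$ is exact (Theorems~\ref{vector} and~\ref{lower}).

We also construct one $g\in C^\infty[0,1]$, positive except at $0$, with
\[
\sup_n\lambda_p(g\Pi_n)=\infty\qquad\text{for all }p\in(1,\infty)\setminus\{2\}.
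\]
For these $p$, the space $L^p(g^p\,dv)$ has no Schauder basis of polynomials $Q_j$ with $\deg Q_j=j$. This is a counterpart, in reflexive spaces, of Faber's theorem for the uniform norm~\cite{Faber}.

Several ideas in the proofs come from earlier work. The lower bound uses Rosenthal's observation that a diagonal of $\ell_2\oplus\ell_p$ can be uncomplemented~\cite{Ros}. We realize such a diagonal on a Cantor set with one point in each gap, a configuration familiar from the two-weight problem for the Hilbert transform~\cite{LSU}. The upper bound combines Littlewood--Paley estimates in uniformly convex spaces~\cite{Xu}, matrix-weighted averages~\cite{TV} and Uchiyama's lemma~\cite{Nik}. The use of entropy to gain a logarithm, and the passage to a single good weight, have parallels for electrical flows~\cite{SRS,GNS,Routing}.

\section{Preliminaries}

Throughout, $1<p<\infty$, $1/p+1/p'=1$, all spaces are real, and $C$ denotes absolute constants. A scalar operator acts on vector-valued functions coordinatewise.

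\begin{definition}
For a measure $\mu$ on $\R$ with $\Pi_n\subset L^2(\mu)$, let $S_n^\mu$ be the orthogonal projection of $L^2(\mu)$ onto $\Pi_n$. For real Borel functions $g$ (the envelope) and $a$ (the deformation), put
\[
V_n(g,a)=\{g\cdot(Q\circ a):Q\in\Pi_n\}.
\]
\end{definition}

\begin{lemma}\label{pert}
Let $V,V'\subset L^p$ be finite-dimensional, and let $S:V\to V'$ be a linear surjection with $\|Sf-f\|\le\varepsilon\|f\|$. If $T$ is a projection onto $V$ and $\varepsilon\|T\|<1$, then there is a projection onto $V'$ with the same kernel and with norm at most $(1+\varepsilon)\|T\|/(1-\varepsilon\|T\|)$.
\end{lemma}

\begin{proof}
On $V$ we have $\|TS-I\|\le\varepsilon\|T\|$. Take $S(TS)^{-1}T$.
\end{proof}

The lemma also applies to $S^{-1}$. So both upper and lower bounds for $\lambda_p$ persist, with arbitrarily small loss, under small perturbations.

Let $\Hh=\{z=x+iy:y>0\}$. For a finitely supported scalar or vector measure $\sigma$ on $\R$, write
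\[
P_z(t)=\frac{y}{|t-z|^2},\qquad \Po[\sigma](z)=\int P_z(t)\,d\sigma(t).
\]

\begin{lemma}\label{green}
Let $\Psi$ be continuous and subharmonic on $\Hh$, with $|\Psi|\le\Po[\sigma]$ for some $\sigma\ge0$. Put $\psi(y)=\int\Psi(x+iy)\,dx$. Then
\[
\int_\Hh y\,\Delta\Psi=\psi(0+)-\psi(\infty)\le2\pi\sigma(\R).
\]
\end{lemma}

\begin{proof}
We have $|\psi|\le\pi\sigma(\R)$. Test the measure $\Delta\Psi$ against $\chi(x/R)\zeta(y)$, where $\chi$ is a smooth cutoff and $0\le\zeta\in C_c^\infty(0,\infty)$, and let $R\to\infty$. This shows that $\psi''$ is the $y$-marginal of $\Delta\Psi$. So $\psi$ is bounded and convex, and $-\psi'(y)=\psi''((y,\infty))$ for almost every $y$. Integrate in $y$.
\end{proof}

We also use the following inequality~\cite{BCL}. In $\ell_q$, $1<q\le2$, with $\kappa=q-1$,
\begin{equation}\label{bcl}
\tfrac12\big(\|b+e\|^2+\|b-e\|^2\big)\ge\|b\|^2+\kappa\|e\|^2.
\end{equation}

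\section{Function-Preserving Projections for an Arbitrary Envelope}

In this section, we prove the upper bound in \eqref{main}. We begin with a square function estimate that does not involve polynomials.

Let $\mu$ consist of $N$ atoms, and let $A,B\in L^2(\mu)$ be linearly independent. Let $X$ be a finite-dimensional normed space and $F\in L^2(\mu;X)$. On $\Hh$, define
\begin{gather*}
w=\Po[B^2\mu],\qquad \xi=\frac{\Po[AB\mu]}{w},\qquad h=\Po[A^2\mu]-w\xi^2,\\
u=\frac{\Po[FB\mu]}{w},\qquad b=\frac{\Po[FA\mu]-w\xi u}{h}.
\end{gather*}
With $A_z=A-\xi(z)B$, we have
\begin{equation}\label{Az}
\int A_zBP_z\,d\mu=0,\qquad h=\int A_z^2P_z\,d\mu>0,\qquad hb=\int FA_zP_z\,d\mu.
\end{equation}
Write $\|\nabla u\|^2=\|\partial_xu\|^2+\|\partial_yu\|^2$, use the same norm for other pairs of vectors, and set
\[
\mathcal S=w\|\nabla u\|^2+w|\nabla\xi|^2\|b\|^2+h\|\nabla b\|^2.
\]

\begin{lemma}\label{square}
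Let $\|F\|_{L^2(\mu;X)}=1$.
\begin{enumerate}
\item[(i)] If $X$ satisfies \eqref{bcl} with $0<\kappa\le1$, then $\int_\Hh y\,\mathcal S\le C\kappa^{-2}$.
\item[(ii)] For every $X$, we have $\int_\Hh y\,\mathcal S\le C\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi=\|\cdot\|^2$. We may assume that $\Phi$ is smooth away from $0$. Indeed, averaging $\Phi\circ L$ against a smooth density of matrices $L$ near the identity gives the square of a nearby norm with this property, and it preserves \eqref{bcl}. Then $\Phi\in C^{1,1}$. The functions $u$ and $b$ are real-analytic, so each vanishes either identically or on a null set. The formulas below therefore hold almost everywhere and as distributions.

Let $\theta=\|F\|^2\mu$, a probability measure. By Cauchy--Schwarz and \eqref{Az}, the functions
\[
\Psi_1=w\|u\|^2,\qquad\Psi_2=h\|b\|^2
\]
lie between $0$ and $\Po[\theta]$. Since $w$, $w\xi$ and $wu$ are harmonic,
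\[
\Delta h=-2w|\nabla\xi|^2,\qquad\Delta(hb)=-2w\,\nabla\xi\cdot\nabla u.
\]
Let $\Phi''(b)[\nabla b]$ be the sum of the values of the Hessian form on $\partial_xb$ and $\partial_yb$. The chain rule and $\Phi'(b)b=2\Phi(b)$ give
\[
\Delta(h\Phi(b))=h\Phi''(b)[\nabla b]+\Phi'(b)\Delta(hb)-\Phi(b)\Delta h,
\]
and likewise for $w\Phi(u)$. Using $\|\Phi'(b)\|=2\|b\|$ and $2r^2-4rs\ge r^2-4s^2$, we obtain
\begin{align}
\Delta\Psi_1&=w\Phi''(u)[\nabla u],\label{d1}\\
\Delta\Psi_2&\ge h\Phi''(b)[\nabla b]+w|\nabla\xi|^2\|b\|^2-4w\|\nabla u\|^2.\label{d2}
\end{align}

\noindent\textbf{(i) Uniformly convex norms.}
By \eqref{bcl}, $\Phi''(b)[\nabla b]\ge2\kappa\|\nabla b\|^2$, and similarly for $u$. Hence $\Delta(\Psi_2+3\kappa^{-1}\Psi_1)\ge\kappa\mathcal S$. Apply Lemma~\ref{green}.

\medskip
\noindent\textbf{(ii) General norms.}
Convexity of the norm still gives
\begin{equation}\label{rad0}
\Phi''(b)[\nabla b]\ge2\big|\nabla\|b\|\big|^2.
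\end{equation}
Suppose that $\nabla b=\gamma b+R$ with $\gamma\in\R^2$ and $R\in X^2$. Applying the norming functional of $b$ shows that $|\gamma|\,\|b\|\le|\nabla\|b\||+\|R\|$. Thus
\begin{equation}\label{rad}
\|\nabla b\|^2\le2\big|\nabla\|b\|\big|^2+8\|R\|^2.
\end{equation}
The same statements hold for $u$. We control the remainders $R$ by entropy.

For a nonzero measure $\sigma\ge0$ on the atoms of $\mu$, put
\[
H_\sigma=\sum_t\sigma_tP_z(t)\log\frac{\sigma_tP_z(t)}{\Po[\sigma]},\qquad
s_\sigma(t)=\nabla_z\log\frac{P_z(t)}{\Po[\sigma]}.
\]
Then $-\Po[\sigma]\log N\le H_\sigma\le0$. Since $\Delta(\phi\log\phi)=|\nabla\phi|^2/\phi$ for positive harmonic $\phi$,
\[
I_\sigma:=\Delta H_\sigma=\int|s_\sigma|^2P_z\,d\sigma.
\]
Differentiation gives
\begin{align*}
\nabla(wu)&=(\nabla\log\Po[\theta])\,wu+R_1,& R_1&=\int FBs_\theta P_z\,d\mu,\\
\nabla(hb)&=(\nabla\log\Po[\theta])\,hb+R_2-wu\nabla\xi,& R_2&=\int FA_zs_\theta P_z\,d\mu.
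\end{align*}
Let $\nu=B^2\mu$. By \eqref{Az}, we also have $w\nabla\xi=\int A_zBs_\nu P_z\,d\mu$. Cauchy--Schwarz yields
\[
\|R_1\|^2\le wI_\theta,\qquad\|R_2\|^2\le hI_\theta,\qquad w^2|\nabla\xi|^2\le hI_\nu.
\]
So \eqref{d1}, \eqref{rad0} and \eqref{rad} give
\begin{align}
w\|\nabla u\|^2&\le\Delta\Psi_1+8I_\theta,\label{e1}\\
h\|\nabla b\|^2&\le h\Phi''(b)[\nabla b]+16I_\theta+16\|u\|^2I_\nu.\label{e2}
\end{align}

For the last term, put $\ell=\log N$, $E=H_\nu/(\ell w)\in[-1,0]$ and $\Psi_3=e^E\Psi_1$. Since $w$ is harmonic and $\Delta(wE)=I_\nu/\ell$,
\begin{align*}
e^{-E}\Delta\Psi_3
&=\frac{\|u\|^2I_\nu}{\ell}+w\|u\|^2|\nabla E|^2+4w\|u\|\,\nabla E\cdot\nabla\|u\|+\Delta\Psi_1\\
&\ge\frac{\|u\|^2I_\nu}{\ell}-4w\big|\nabla\|u\|\big|^2+\Delta\Psi_1
\ \ge\ \frac{\|u\|^2I_\nu}{\ell}-\Delta\Psi_1.
\end{align*}
Therefore $\|u\|^2I_\nu\le3\ell\,\Delta(\Psi_1+\Psi_3)$. Together with \eqref{d2}, \eqref{e1} and \eqref{e2}, this gives
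\[
\mathcal S\le\Delta\big(\Psi_2+5\Psi_1+56H_\theta+48\ell(\Psi_1+\Psi_3)\big).
\]
The function in parentheses is thus subharmonic. Its modulus is at most $C\ell\,\Po[\theta]$, and Lemma~\ref{green} completes the proof.
\end{proof}

Next, we express the polynomial projection through this square function.

\begin{lemma}\label{factor}
Let $\mu$ have $N>n$ atoms, and let $\phi_j$ be its orthonormal polynomials. There is a linear map $\mathcal A:L^2(\mu)\to L^2(\Hh,y\,dx\,dy;\R^2)$ such that
\begin{equation}\label{id}
S_n^\mu=\mathcal A^*\mathcal A+\langle\,\cdot\,,\phi_{n-1}\rangle\phi_{n-1}.
\end{equation}
Moreover, for suitable $A$ and $B$, every $X$-valued $F$ satisfies $\|\mathcal AF\|^2\le C\mathcal S$ pointwise on $\Hh$.
\end{lemma}

\begin{proof}
We use the Christoffel--Darboux formula and Gauss quadrature~\cite[Chapter III]{Szego}. With $B=\phi_n$ and $A=c\,\phi_{n-1}$ for a suitable $c>0$, the kernel of $S_n^\mu$ is
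\[
K(t,z)=\frac{B(t)A(z)-A(t)B(z)}{t-z}.
\]
The zeros $t_1,\dots,t_n$ of $B$ are real and simple, $K(t_j,t_j)=A(t_j)B'(t_j)>0$, and $\|Q\|^2=\sum_jQ(t_j)^2/K(t_j,t_j)$ for $Q\in\Pi_n$.

Given $f$, let $Q=S_n^\mu f$, $\sigma_j=A(t_j)/B'(t_j)>0$ and $q_j=Q(t_j)/A(t_j)$. Then
\[
M:=-\frac AB=\sum_j\frac{\sigma_j}{t_j-z},\qquad
R_f:=-\frac QB=\sum_j\frac{\sigma_jq_j}{t_j-z}.
\]
Define
\[
\omega=\im M,\qquad U_f=\frac{\im R_f}{\omega},\qquad\mathcal Af=\sqrt{2\omega/\pi}\;\nabla U_f.
\]

\noindent\textbf{(i) The identity.}
The function
\[
\Psi=\omega U_f^2-\sum_j\sigma_jq_j^2P_z(t_j)
=-\frac1{2\omega}\sum_{i,j}\sigma_i\sigma_jP_z(t_i)P_z(t_j)(q_i-q_j)^2
\]
has $\Delta\Psi=2\omega|\nabla U_f|^2$. It is bounded by a multiple of $\sum_{i\ne j}\min\{P_z(t_i),P_z(t_j)\}$, which is $O(y/(1+x^2))$. So $\psi(0+)=0$ in Lemma~\ref{green}. As $y\to\infty$, the function $U_f$ tends to $\sum\sigma_jq_j/\sum\sigma_j$, uniformly in $x$. By quadrature,
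\[
\sum\sigma_j=c^2,\qquad\sum\sigma_jq_j=c\langle f,\phi_{n-1}\rangle,\qquad\sum\sigma_jq_j^2=\|Q\|^2.
\]
Hence $\psi(\infty)=-\pi(\|Q\|^2-\langle f,\phi_{n-1}\rangle^2)$. Lemma~\ref{green} and polarization give \eqref{id}.

\medskip
\noindent\textbf{(ii) The pointwise bound.}
The kernel formula gives
\begin{equation}\label{cd}
R_f(z)=\int f(t)\frac{A(t)+M(z)B(t)}{t-z}\,d\mu(t)
\end{equation}
and, together with \eqref{Az},
\begin{equation}\label{om}
w|M+\xi|^2+h=\int|A+M(z)B|^2P_z\,d\mu=\frac{yK(z,\bar z)}{|B(z)|^2}=\omega.
\end{equation}
Put $\partial=\partial_y+i\partial_x$, so that $\partial\im G=G'$ for holomorphic $G$. Let $\zeta=(M,1)$ and $\mathbf a_f=(\Po[fB\mu],\Po[fA\mu])$. Substituting \eqref{cd} into $\omega\,\partial U_f=R_f'-U_fM'$, we find
\begin{equation}\label{loc}
\omega\,\partial U_f=\zeta\cdot\partial\mathbf a_f-\frac{M'}{\omega}\,\bar\zeta\cdot\mathbf a_f,
\end{equation}
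where the dot product is bilinear.

Let $W$ be the matrix with columns $\mathbf a_B$ and $\mathbf a_A$. The right side of \eqref{loc} vanishes on both columns, because $U_B=0$ and $U_A=1$. For general $F$, we have $\mathbf a_F=W\mathbf c$ with $\mathbf c=(u-\xi b,b)$. Thus
\[
\omega\,\partial U_F=\zeta\cdot W\partial\mathbf c=w(M+\xi)(\partial u-b\,\partial\xi)+h\,\partial b.
\]
By Cauchy--Schwarz and \eqref{om}, $\omega\|\nabla U_F\|^2\le C\mathcal S$.
\end{proof}

\begin{theorem}\label{vector}
Let $1<p<\infty$, $n\ge1$, and let $\mu$ be any measure on $\R$ with $\Pi_n\subset L^2(\mu)$. Then
\[
\|S_n^\mu\|_{L^2(\mu;\ell_p)\to L^2(\mu;\ell_p)}\le Cp^*(\log2n)^\alpha.
\]
\end{theorem}

\begin{proof}
By duality we may assume $p\ge2$, and it suffices to treat finite-dimensional $\ell_p$.

\medskip
\noindent\textbf{(i) Measures with $N$ atoms.}
If $N\le n$, then $S_n^\mu=I$. Otherwise, Lemmas~\ref{square} and~\ref{factor} show that $\mathcal A$ has norm at most $C(p-1)$ on $\ell_{p'}$-valued functions, and at most $C\sqrt{\log N}$ on $\ell_\infty$-valued functions. On $\ell_2$-valued functions its norm is at most $1$, by \eqref{id}. The Riesz--Thorin theorem for mixed norms~\cite{BP}, applied to the last two bounds, gives the norm $C(\log N)^\alpha$ on $\ell_p$-valued functions. The rank-one term in \eqref{id} has norm one. Since $\langle\mathcal A^*\mathcal AF,G\rangle=\langle\mathcal AF,\mathcal AG\rangle$, we obtain the bound $Cp(\log2N)^\alpha$.

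\medskip
\noindent\textbf{(ii) General measures.}
We may assume that $\mu$ has more than $n$ points of support. Put $\gamma=(\phi_0,\dots,\phi_{n-1}):\R\to\R^n\setminus\{0\}$ and $\vartheta=1/(2\sqrt n)$.

Suppose that $t_1<\dots<t_N$ and that the vectors $\gamma(t_i)$ make pairwise angles at least $\vartheta$. For a standard Gaussian vector $Z$, the polynomial $Z\cdot\gamma$ has opposite signs at $t_i$ and $t_{i+1}$ with probability at least $\vartheta/\pi$. It has fewer than $n$ zeros, so
\[
N\le1+\pi(n-1)/\vartheta\le7n^{3/2}.
\]
Take a maximal such family. Partition $\R$ into Borel sets $E_i$ on which $\gamma$ makes an angle less than $\vartheta$ with $\gamma(t_i)$. Define
\[
\iota f=\sum_i1_{E_i}\frac{|\gamma|}{|\gamma(t_i)|}f(t_i),\qquad
\mu'=\sum_i\frac{\int_{E_i}|\gamma|^2d\mu}{|\gamma(t_i)|^2}\,\delta_{t_i}.
\]
The map $\iota:L^2(\mu';X)\to L^2(\mu;X)$ is isometric for every $X$. So $S'=\iota S_n^{\mu'}\iota^*$, the orthogonal projection onto $\iota\Pi_n$, satisfies the required bound by (i). It has rank at most $n$, and hence, in the Hilbert--Schmidt norm,
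\[
\|S_n^\mu-S'\|_{HS}^2\le2\sum_{j<n}\|\phi_j-\iota\phi_j\|^2\le2\vartheta^2\int|\gamma|^2d\mu=\tfrac12.
\]
The modulus of the kernel of $S_n^\mu-S'$ has the same Hilbert--Schmidt norm. So this difference has norm at most $1$ on every $L^2(\mu;X)$.
\end{proof}

We can now construct the function-preserving projections.

\begin{theorem}\label{upper}
Let $1<p<\infty$, let $\mu$ be a Borel measure on $\R$, and suppose that $V=V_n(g,a)\subset L^p(\mu)$. Then there is a projection $T$ of $L^p(\mu)$ onto $V$ with
\[
\|T\|\le Cp^*(\log2n)^\alpha.
\]
Suppose in addition that $\mu$ is Lebesgue measure on $[0,1]$, that $g$ and $a$ are continuous, and that $\dim V=n$. Then, for all sufficiently large $L$, we can choose $Tf$ to depend only on the averages of $f$ over the intervals $[(i-1)/L,i/L]$.
\end{theorem}

\begin{proof}
Let $\Lambda$ be the bound in Theorem~\ref{vector}.

\medskip
\noindent\textbf{(i) Finite sets.}
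Consider $V=\{(g_iQ(t_i))_{i\le L}:Q\in\Pi_n\}\subset\ell_p^L$. For $d\in(0,\infty)^L$, acting by multiplication, let $O_d$ be the orthogonal projection of $\ell_2^L$ onto $dV$. Then $T_d=d^{-1}O_dd$ is a projection onto $V$ that depends continuously on $d$. We have $O_d=\iota S_n^\sigma\iota^*$, where $\sigma=\sum d_i^2g_i^2\delta_{t_i}$ and $\iota f=(d_ig_if(t_i))_i$. So $O_d$ has norm at most $\Lambda$ on $\ell_2^L(\ell_p)$.

Let $\mathcal K\subset\R^L\times\R^L\times\R^{L\times L}$ be the convex hull of the compact set
\[
\{(|f|^p,|e|^{p'},ef^{\mathsf T}):\|f\|_p=\|e\|_{p'}=1\}.
\]
To each $(r,s,Z)\in\mathcal K$ assign the weights
\[
d_i^2=(s_i+1/L)^{1/p'}(r_i+1/L)^{-1/p}.
\]
Write $(r,s,Z)$ as a convex combination, with coefficients $\tau_l$, of the points given by pairs $(f_l,e_l)$. Put $F=(\tau_l^{1/p}f_l)_l$ and $G=(\tau_l^{1/p'}e_l)_l$. Both $\|dF\|^2_{\ell_2(\ell_p)}$ and $\|G/d\|^2_{\ell_2(\ell_{p'})}$ are at most
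\[
\sum_i(r_i+1/L)^{1/p}(s_i+1/L)^{1/p'}\le2.
\]
Hence, in the entrywise pairing of matrices,
\[
\langle T_d,Z\rangle=\langle O_d(dF),G/d\rangle\le2\Lambda.
\]
Map $(r,s,Z)$ to the point of $\mathcal K$ nearest to $(r,s,Z+T_d)$. By Brouwer's theorem, this map has a fixed point. There, $\langle T_d,Z'\rangle\le\langle T_d,Z\rangle$ for all $(r',s',Z')\in\mathcal K$. Taking $Z'=ef^{\mathsf T}$ gives $\|T_d\|_{\ell_p\to\ell_p}\le2\Lambda$.

\medskip
\noindent\textbf{(ii) General measures.}
If $\dim V<n$, then $a$ takes essentially finitely many values on $\{g\ne0\}$. In that case $V$ is spanned by disjointly supported functions and is the range of a contractive projection.

Otherwise, choose simple functions $g_k\to g$ and $a_k\to a$ with $|g_k|\le|g|$ and $|a_k|\le|a|$. Then $g_ka_k^j\to ga^j$ in $L^p$ for $j<n$. Average over the sets on which $g_k\ne0$ and $(g_k,a_k)$ is constant, and then apply (i), absorbing the measures of these sets into the $g_i$. This gives a projection onto $V_n(g_k,a_k)$ of norm at most $2\Lambda$. For large $k$, Lemma~\ref{pert} gives a projection onto $V$ with the same kernel and norm at most $3\Lambda$. For the last assertion, use step functions on the uniform partition.
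\end{proof}

\section{Envelopes Without Stable Projections}

In this section, we show that the growth in $n$ cannot be removed when $p\ne2$.

\subsection{A Model on the Binary Tree}

Let $\Omega$ be the set of words in the letters $\pm1$ of length at most $k$. Give the word $w$ the mass $\nu(w)=2^{-|w|}$, so that each level is a probability space. Let $r_j(\omega)=\omega_j$ on level $k$, and let $e_j$ be the indicator of level $j-1$, for $1\le j\le k$. For $f$ on level $k$, define $Df$ on the other levels by
\[
Df(w)=2^{j-1-k}\sum_{\omega\text{ extends }w}f(\omega)\,\omega_j,\qquad|w|=j-1.
\]
Thus $Df$ lists the Haar coefficients of $f$. We have
\[
Dr_j=e_j,\qquad D^*e_j=r_j,\qquad DD^*=I.
\]
For $\tau>0$, let $E_\tau=\{(f,\tau Df)\}\subset L^p(\nu)$.

\begin{lemma}\label{tree}
We have $\lambda_p(E_\tau)\ge(\tau^{-1}+\tau k^{-\alpha})^{-1}$ for $p\ge2$, and $\lambda_p(E_\tau)\ge(\tau+\tau^{-1}k^{-\alpha})^{-1}$ for $p\le2$.
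\end{lemma}

\begin{proof}
Take a projection of norm $K$, and write the first component of the image of $(f,c)$ as $T_1f+T_2c$. Then $T_1+\tau T_2D=I$, $\|DT_1\|\le K/\tau$ and $\|T_2\|\le K$. Consequently $1=\beta_1+\tau\beta_2$, where
\[
\beta_1=\frac1k\sum_j\langle DT_1r_j,e_j\rangle,\qquad\beta_2=\frac1k\sum_j\langle T_2e_j,r_j\rangle.
\]
Clearly $|\beta_1|\le K/\tau$ and $|\beta_2|\le K$.

Take independent random signs $\epsilon_j$, and put $r=\sum\epsilon_jr_j$ and $e=\sum\epsilon_je_j$. Then $k\beta_1=\mathbb E\langle DT_1r,e\rangle$ and $k\beta_2=\mathbb E\langle T_2e,r\rangle$. Also $\|e\|_q=k^{1/q}$ for all $q$, and $\|r\|_q\le\sqrt k$ for $q\le2$. Hence $|\beta_2|\le Kk^{-\alpha}$ if $p\ge2$, and $|\beta_1|\le Kk^{-\alpha}/\tau$ if $p\le2$.
\end{proof}

\subsection{Realization by Polynomials}

\begin{theorem}\label{lower}
Let $n\ge2$ and $k=\lfloor\log_2n\rfloor$.
\begin{enumerate}
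\item[(i)] Let $I$ be a compact subset of $(1,2]$ or of $[2,\infty)$, and let $\alpha_0=\min_I\alpha$. There is a smooth $g\ge0$ on $[0,1]$ such that
\[
\lambda_p(g\Pi_n)\ge\tfrac14k^{\alpha_0/2}\qquad\text{for all }p\in I.
\]
It can be taken either strictly positive or compactly supported in $(0,1)$.
\item[(ii)] For $1<p<\infty$, we have $\sup_\mu\|S_n^\mu\|_{L^2(\mu;\ell_p)\to L^2(\mu;\ell_p)}\ge\frac12k^\alpha$, the supremum being over finitely supported measures.
\end{enumerate}
\end{theorem}

\begin{proof}
Add $n-2^k$ atoms of mass one to $\Omega$, and put $E'=E_\tau\oplus\R^{n-2^k}$. Compressing a projection shows that $\lambda_p(E')\ge\lambda_p(E_\tau)$.

For $0<\eta<1/3$, assign to each word the point $t_w=\sum_{i\le|w|}w_i\eta^i$. Assign fixed distinct points of $(1,2)$ to the new atoms. All these points are distinct. Let $\Omega_0$ consist of level $k$ and the new atoms, so that $|\Omega_0|=n$, and put $B(t)=\prod_{\omega\in\Omega_0}(t-t_\omega)$. Partial fractions give a bijection between $Q\in\Pi_n$ and $f\in\R^{\Omega_0}$:
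\[
\frac{Q(t)}{B(t)}=\sum_{\omega\in\Omega_0}\frac{f(\omega)}{t_\omega-t},\qquad f(\omega)=-\frac{Q(t_\omega)}{B'(t_\omega)}.
\]
Let $|w|=j-1<k$. If a word $\omega\in\Omega_0$ extends $w$, then $t_\omega-t_w=\eta^j(\omega_j+O(\eta))$. For all other $\omega\in\Omega_0$, we have $|t_\omega-t_w|\ge\eta^{j-1}/2$. Therefore, for fixed $f$,
\[
2^{j-1-k}\eta^j\,\frac{Q(t_w)}{B(t_w)}\longrightarrow Df(w)\qquad(\eta\to0).
\]
So there are nonzero numbers $g_w$, depending on $\eta$, such that the spaces
\[
V_\eta=\{(g_wQ(t_w))_w:Q\in\Pi_n\}
\]
converge to $E'$.

\medskip
\noindent\textbf{(i) Smooth envelopes.}
Take $\tau=k^{\alpha_0/2}$ if $I\subset[2,\infty)$, and $\tau=k^{-\alpha_0/2}$ otherwise. By Lemma~\ref{tree}, $\lambda_p(E')\ge\frac12k^{\alpha_0/2}$ on $I$. Fix a small $\eta$, and move the points $t_w$ into $(0,1)$ by an affine map.

For small $\delta$, let $J_w=[t_w,t_w+\delta\nu(w)]$ and $g=\sum|g_w|1_{J_w}$. The step functions on these intervals form an isometric copy of $L^p(\nu)$, up to a scalar. Any projection onto a subspace of this copy restricts to the copy. As $\delta\to0$, the function $gQ$ differs from the step function with values $|g_w|Q(t_w)$ by a relative error that tends to zero, uniformly in $Q\in\Pi_n$. The changes of sign are isometries and do not affect $\lambda_p$.

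Finally, approximate $g$ in $L^{\max I}$ by a smooth function of either required kind. All three perturbations are uniform in $p\in I$, so Lemma~\ref{pert} gives the claim.

\medskip
\noindent\textbf{(ii) The vector-valued bound.}
By duality, assume $p\le2$. Take $\tau=1$. Since $DD^*=I$, the orthogonal projection onto $E_1$ sends $(0,c)$ to $\frac12(D^*c,c)$. For $c=(e_1,\dots,e_k)$, we have $D^*c=(r_1,\dots,r_k)$. The norms of $c$ and $D^*c$ in $L^2(\nu;\ell_p^k)$ are $k^{1/2}$ and $k^{1/p}$. For $\mu=\sum\nu(w)g_w^2\delta_{t_w}$, the map $f\mapsto(g_wf(t_w))_w$ identifies $S_n^\mu$ with the orthogonal projection onto $V_\eta$. Let $\eta\to0$.
\end{proof}

Theorems~\ref{upper} and~\ref{lower}(i) prove \eqref{main}.

\subsection{One Envelope for All Exponents}

\begin{theorem}\label{single}
There is $g\in C^\infty[0,1]$, with $g(0)=0$ and $g>0$ on $(0,1]$, such that $\sup_n\lambda_p(g\Pi_n)=\infty$ for every $p\in(1,\infty)\setminus\{2\}$.
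\end{theorem}

\begin{proof}
Choose compact intervals $I_s\subset(1,\infty)\setminus\{2\}$, $s\ge1$, so that every $p\ne2$ lies in infinitely many of them. We construct smooth functions $g_s$ that vanish on $[0,c_s]$ and are positive on $(c_s,1]$, where $c_s=4^{-s}$. Start with any such $g_1$.

Given $g_s$, use Theorem~\ref{lower}(i) to choose $n$ and $0\le G\in C_c^\infty(0,1)$ so that $V=G\Pi_n$ has $\lambda_p(V)\ge3s$ for $p\in I_s$. Put $v_0=c_s/2$. Let $C_d$ be the Chebyshev polynomial of degree $d$ for $[c_s,1]$, with maximum modulus one there. Then $|C_d(v_0)|\asymp R^d$ for some $R>1$. For large $d$, set
\[
\varepsilon=R^{-d/(n+s+1)},\qquad
G_d(v)=\varepsilon^{s+1}G\Big(\frac{v-v_0}{\varepsilon}\Big),\qquad
\tilde g=g_s+G_d,\qquad\tilde V=\tilde g\,\Pi_d.
\]
Note that $\|G_d\|_{C^s}\to0$. Let $J$ be the isometry of $L^p[0,1]$ onto the functions supported in $[v_0,v_0+\varepsilon]$ given by $Jf(v)=\varepsilon^{-1/p}f((v-v_0)/\varepsilon)$. Let $J'$ be its contractive left inverse, obtained by restriction. The estimates below are as $d\to\infty$, uniformly for $p\in I_s$.

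\medskip
\noindent\textbf{(i) The space $JV$ is nearly contained in $\tilde V$.}
For $f=GQ\in V$ of norm one, consider
\[
\tilde f(v)=\tilde g(v)\,\varepsilon^{-s-1-1/p}\,Q\Big(\frac{v-v_0}{\varepsilon}\Big)\frac{C_{d-n}(v)}{C_{d-n}(v_0)}\in\tilde V.
\]
On $[v_0,v_0+\varepsilon]$, it equals $(1+O(d\varepsilon))Jf$. On $[c_s,1]$, it is
\[
O\big(\varepsilon^{-s-1-1/p}\varepsilon^{-(n-1)}R^{-d}\big)=O(\varepsilon^{1-1/p}).
\]
Elsewhere it vanishes. Thus $\|\tilde f-Jf\|_p=o(1)$.

\medskip
\noindent\textbf{(ii) The space $J'\tilde V$ is nearly contained in $V$.}
Let $Q\in\Pi_d$ and $\|\tilde gQ\|_p=1$. For each fixed $c'\in(c_s,1)$, Nikolskii's inequality gives $\max_{[c',1]}|Q|=O(d^2)$. Bernstein's inequality bounds $|Q|$ by $r^d$ times this maximum on the Bernstein ellipse of $[c',1]$ with parameter $r$; see \cite[Chapter 4]{DL} for both. Apply Cauchy's estimate on discs of radius $1/d$, and let $c'$ approach $c_s$. This gives
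\[
\max_{[v_0,v_0+\varepsilon]}|Q^{(n)}|\le R^de^{o(d)}.
\]
Let $Q_0\in\Pi_n$ be the Taylor polynomial of $Q$ at $v_0$, and define the linear map $L:\tilde V\to V$ by $L(\tilde gQ)=J'(G_dQ_0)$. Then
\[
\|(L-J')(\tilde gQ)\|_p\le\varepsilon^{s+1+n+1/p}R^de^{o(d)}=\varepsilon^{1/p}e^{o(d)}=o(1).
\]

\noindent\textbf{(iii) The inductive step.}
Suppose that $T$ is a projection onto $\tilde V$ of norm at most $2s$. By (i) and (ii), the operator $S=LTJ$ maps into $V$, has norm at most $2s+o(1)$, and satisfies $\|S|_V-I\|=o(1)$. For large $d$, the projection $(S|_V)^{-1}S$ then contradicts $\lambda_p(V)\ge3s$.

Hence we can fix $d=d_s$ such that $\lambda_p(\tilde V)\ge2s$ on $I_s$, with $G_d$ as small as we wish in $C^s$. Obtain $g_{s+1}$ by adding to $\tilde g$ a small smooth nonnegative function that is positive exactly on $(c_{s+1},1]$. We require $\|g_{s+1}-g_s\|_{C^s}\le2^{-s}$, so that $g_s$ increases to a smooth function $g$ vanishing only at $0$. We also require all changes made after $\tilde g$ to be so small in total that Lemma~\ref{pert} gives $\lambda_p(g\Pi_{d_s})\ge s$ on $I_s$. This proves the theorem.
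\end{proof}

\begin{corollary}\label{faber}
Let $g$ be as in Theorem~\ref{single}, and let $p\in(1,\infty)\setminus\{2\}$. For every sequence of bounded projections $T_n$ of $L^p[0,1]$ onto $g\Pi_n$, $n\ge1$, there is $f$ with $\sup_n\|T_nf\|_p=\infty$. The space $L^p([0,1],g^p\,dv)$ has no Schauder basis $(Q_j)_{j\ge0}$ of polynomials with $\deg Q_j=j$.
\end{corollary}

\begin{proof}
The first assertion follows from the uniform boundedness principle. The second holds because the partial sum projections of a basis are uniformly bounded.
\end{proof}

\section{Application: Networks and Modulated Signals}

\subsection{Logistic Networks}

Let $\rho(v)=(1+e^{-v})^{-1}$, let $m>0$, and let $b_1,\dots,b_n$ be distinct, with $n\ge2$. For $g,a\in C[0,1]$, consider
\[
\mathcal N(g,a)=\Big\{g\sum_{j=1}^nc_j\,\rho(ma-b_j):c_j\in\R\Big\}\subset L^p[0,1].
\]

\begin{corollary}
For $1<p<\infty$ and all such $g$ and $a$,
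\[
\lambda_p(\mathcal N(g,a))\le Cp^*(\log2n)^\alpha.
\]
For each choice of $p$, $m$ and the biases, there is a smooth $g>0$ with
\[
\lambda_p(\mathcal N(g,\mathrm{Id}))\ge\tfrac14\lfloor\log_2n\rfloor^{\alpha/2}.
\]
\end{corollary}

\begin{proof}
With $t=e^{ma}$, we have $\rho(ma-b_j)=t/(t+e^{b_j})$. By partial fractions,
\[
\mathcal N(g,a)=V_n\Big(\frac{g\,t}{\prod_j(t+e^{b_j})},\,t\Big),
\]
and Theorem~\ref{upper} applies. For $a=\mathrm{Id}$, the substitution $t=e^{mv}$ induces an isometry onto $L^p[1,e^m]$ that multiplies the envelope by a smooth positive function. Apply Theorem~\ref{lower}(i) on that interval.
\end{proof}

\subsection{Denoising}

Let $g$ be any bounded Borel envelope on $[0,1]$, for instance $g(v)=\sin2\pi v$. Let $V$ consist of the signals $gh$, where $h$ is a $1$-periodic trigonometric polynomial of degree at most $r$. With $t=\tan\pi v$, we have $V=V_{2r+1}(g(1+t^2)^{-r},t)$. The operator $T$ of Theorem~\ref{upper} preserves all these signals. For any $f\in L^p$ and any noise $e\in L^p$, it satisfies
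\[
\|T(f+e)-f\|_p\le Cp^*\big(\log(4r+2)\big)^\alpha\big(\operatorname{dist}_p(f,V)+\|e\|_p\big).
\]
The envelope may vanish or change sign, and the ratio $\max|g|/\min|g|$ does not appear. On the other hand, Corollary~\ref{faber} shows that, for polynomial carriers and $p\ne2$, a single zero of a smooth envelope can force unbounded noise amplification in every sequence of projections.

\section{Conclusion}

For $1<p<\infty$ and $p\ne2$, projections onto weighted polynomials cannot be made stable independently of both the weight and the degree. One smooth weight with a single zero already fails for all such $p$. For every weight, however, there is a projection of norm $O((\log n)^{|1/2-1/p|})$, with a constant depending only on $p$.

This exponent is exact for orthogonal polynomial projections on $L^2(\mu;\ell_p)$. For projections in $L^p$, the worst-case exponent lies between $\alpha/2$ and $\alpha$, and its value remains open. We also do not know whether the upper bound extends to all Chebyshev systems, for which no Christoffel--Darboux formula is available.

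\end{document}
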